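# The Cost of Fast Rates in Large Scale Classification

Claude

*Autonomous unpublished manuscript*

*Under a variance condition with exponent α, about $\varepsilon^{-1/\alpha}$ examples suffice to come within ε of the best function in a family. We study the computing time this takes for linear classifiers with a fixed number $d\ge3$ of parameters and the zero-one loss. We give an algorithm that adapts to α and, for even $d$, runs in time $\varepsilon^{1-d/(2\alpha)}$ up to logarithms. When the constant in the variance condition is large enough, this is optimal among randomized algorithms that return a linear classifier and inspect the inputs through signs of determinants. For odd $d\ge5$, our upper and lower exponents differ by $2-1/\alpha$. For arbitrary algorithms that return a linear classifier, the randomized exponential time hypothesis allows at most a constant factor improvement of the exponent. The computational lower bounds use distributions with nonzero approximation error.*

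## 1 Introduction

Bottou and Bousquet (2011) rank learning algorithms by the time they need to reach an excess error ε. Their analysis combines a variance condition, which gives the estimation rate $n^{-\alpha}$, with convergence rates of gradient algorithms on smooth convex losses. Up to logarithms, each algorithm in their Table 1.2 finishes within the time $\varepsilon^{-1/\alpha}$ needed to read the examples.

One of their main sources for the exponent α is pattern recognition (Tsybakov, 2004). There the loss counts errors and offers no gradient. What should the table say in that case? For linear classifiers with a fixed number $d$ of parameters, two situations are understood:

- When the classes are separable, linear programming (Megiddo, 1984) learns in time about $1/\varepsilon$.
- When nothing is assumed, that is, when $\alpha=1/2$, the approximate optimizer of Matheny and Phillips (2021) learns in time about $\varepsilon^{-(d-1)}$. Munteanu et al. (2026) give a matching lower bound for algorithms based on sidedness tests, and conditional lower bounds for other algorithms.

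These results do not say how much time a fast rate saves. Work on high-dimensional halfspaces addresses another regime, and relies on margins or on regular input distributions (e.g., Diakonikolas et al., 2019, 2020).

This paper shows that the best variance condition roughly halves the exponent of the computing time, and that sidedness tests can gain no more. Section 2 states the results. Section 3 develops the algorithm. Section 4 constructs the hard distributions and compares the resulting times.

## 2 Approximate Minimization of the Error Rate

### 2.1 Setup

Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn independently from a distribution $P$. The family $\mathcal F$ contains the classifiers $x\mapsto\operatorname{sign}(w\cdot x)$. Writing $z=yx$, the loss is $\ell_w(z)=\mathbf 1\{w\cdot z\le0\}$. Let $E(w)$ and $E_n(w)$ be the expected and empirical risks. We assume that $E$ has a minimizer $w^*$, and define

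$$R(w)=E(w)-E(w^*),\qquad D(w)=P\{\ell_w\ne\ell_{w^*}\}.$$

For this loss, the variance condition (1.5) of Bottou and Bousquet reads

$$\forall w\quad D(w)\le c\,R(w)^\beta,\qquad \beta=2-\frac1\alpha,\qquad \frac12\le\alpha\le1. \tag{1}$$

We take $c\ge1$, so the condition is vacuous for $\alpha=1/2$.

We measure a learner by the expected excess risk $\mathcal E$ of its output over $w^*$. This is the sum of the estimation and optimization errors. The letter $C$ denotes positive constants that depend only on $d$, $c$ and α, and $\tilde{\mathcal O}$ also hides powers of logarithms.

### 2.2 Computing Time

Geometric algorithms for this problem repeatedly ask on which side of a hyperplane, spanned by some examples, another example lies. We use a version of the corresponding model of computation (Erickson and Seidel, 1995).

A *sidedness learner* is a randomized algorithm that sees the labels and accesses the inputs through *tests*. A test returns the sign of a minor, of any order, of the matrix with rows $x_i$. On stopping, the learner may read the coordinates of $d$ examples of its choice. It returns a member of $\mathcal F$ or a pointwise limit of members of $\mathcal F$. Limits let it specify a hyperplane through some examples, moved infinitesimally.

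Our upper bound counts every operation, with unit cost for real arithmetic. Our lower bound counts only the tests.

### 2.3 The Estimation–Optimization Tradeoff

Define

$$\gamma_+=d-1-\beta\lfloor d/2\rfloor,\qquad \gamma_-=d-1-\beta\lceil d/2\rceil.$$

For even $d$, both equal $d/(2\alpha)-1$.

**Theorem 1.** *Let $d\ge3$ and $2\le n\le T$. There is a sidedness learner that uses $n$ examples and $\tilde{\mathcal O}(T)$ operations, knows neither α nor $c$, and achieves*

$$\mathcal E\le C\left(\Big(\frac{\log n}{n}\Big)^{\alpha}+T^{-1/\gamma_+}\right)$$

*on every distribution satisfying (1). A further $\mathcal O(n)$ arithmetic operations on the coordinates give an ordinary vector $w$ with the same guarantee.*

**Theorem 2.** *Let $d\ge4$, $c\ge22d$ and $n,T\ge1$. For every sidedness learner that uses at most $n$ examples and $T$ tests, some distribution satisfying (1) gives*

$$\mathcal E\ge\frac1C\left(n^{-\alpha}+T^{-1/\gamma_-}\right).$$

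For even $d$, these theorems determine the tradeoff for sidedness learners up to logarithms. Time is the active constraint, and the problem is large-scale in the sense of Bottou and Bousquet, until $T$ reaches $n^{d/2-\alpha}$.

The third result places no restriction on how the inputs are used.

**Theorem 3.** *Let $d\ge4$, and let α and $g\ge1$ be rational. Suppose that a randomized algorithm, given ε, returns a rational vector $w$ with $\mathcal E\le\varepsilon$ on every distribution of integer inputs with bounded bit length that satisfies (1) with $c=22d$. Suppose that its time is $\varepsilon^{-g}$ times a polynomial in that bit length. Then Subset Sum with $M$ items has a randomized algorithm whose time is $2^{gM/\gamma_-}$ times a polynomial in the input length.*

The randomized exponential time hypothesis provides an absolute constant $s_0>0$ such that Subset Sum cannot be solved in time $2^{sM}$, up to polynomial factors, for any $s<s_0$ (Impagliazzo et al., 2001). It therefore forces $g\ge s_0\gamma_-\ge s_0\gamma_+/2$. This conclusion extends to irrational exponents by continuity, since (1) gets stronger as α increases.

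## 3 Asymptotic Analysis

This section proves Theorem 1. The variance condition confines the good classifiers to a small neighborhood, as in localized risk bounds (e.g., Koltchinskii, 2006). We show how to search this neighborhood at nearly constant amortized cost per candidate.

We round $n$ down to a power of two and write

$$p=d-1,\qquad a=\lfloor p/2\rfloor,\qquad b=\lceil p/2\rceil,\qquad L=\log n,\qquad \varepsilon_n=(L/n)^\alpha.$$

Thus $\gamma_+=p-\beta b\ge1$.

### 3.1 Localization of Approximate Minimizers

#### *3.1.1 Relative Uniform Convergence*

For a class of sets of VC dimension $\mathcal O(d)$, with probability at least $1-1/n$, every set $A$ in the class satisfies

$$|P_n(A)-P(A)|\le C\big(\sqrt{P(A)L/n}+L/n\big)$$

(e.g., Boucheron et al., 2005). Apply this to the sets $\{\ell_w>\ell_{w^*}\}$ and $\{\ell_w<\ell_{w^*}\}$. Let $R_n$ and $D_n$ be the empirical versions of $R$ and $D$. Condition (1) and Young's inequality give

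$$|R_n-R|\le C\big(\sqrt{R^\beta L/n}+L/n\big)\le R/2+C\varepsilon_n,$$

and we also have $D_n\le2D+CL/n$. Hence, for all $w$,

$$R\le2R_n+C\varepsilon_n,\qquad D_n\le C\big(\max(R_n,0)+\varepsilon_n\big)^\beta. \tag{2}$$

We work on this event from now on.

#### *3.1.2 Degenerate Samples*

The algorithm treats each of the $2^d$ orthants separately. After changing the signs of some coordinates, it searches the simplex

$$\Sigma=\Big\{w\ge0:\ \sum_j w_j=1\Big\}.$$

Replace each coordinate $z_{ij}$ by $\tilde z_{ij}=z_{ij}-\eta^{2^{id+j}}$, where $\eta>0$ is sufficiently small. This is the symbolic perturbation of Edelsbrunner and Mücke (1990). A perturbed minor is a polynomial in η with boundedly many terms. Up to sign, its coefficients are minors of the original matrix, and the last one is 1. It is therefore nonzero, and $\mathcal O(1)$ tests give its sign without choosing η.

Consequently at most $p$ of the hyperplanes $h_i=\{w:w\cdot\tilde z_i=0\}$ and the facets of Σ pass through any point of Σ. A point that lies on $p$ of them is a *vertex*. It is represented by these $p$ constraints and is proportional to their vector of cofactors. We say that $h_i$ *separates* two points when they lie strictly on opposite sides of it.

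Let $\tilde E_n$ be the perturbed empirical risk. Since $w\cdot\tilde z_i<w\cdot z_i$ on Σ, the perturbation can only add errors.

We may assume $w^*\ne0$, because otherwise every classifier is optimal. Consider the orthant in which $w^*\in\Sigma$ after scaling. For small η, the perturbation adds no errors to $w^*$.

**Lemma 4.** *In this orthant, let $w\in\Sigma$ satisfy $\tilde E_n(w)\le\tilde E_n(w^*)+\rho$ with $\varepsilon_n\le\rho\le1$. Then at most $C\rho^\beta n$ hyperplanes separate $w$ from $w^*$.*

*Proof.* Let $q\ge0$ be the fraction of examples on which the perturbation adds an error to $w$. We have $R_n(w)+q\le\rho$. Since $R\ge0$, the first inequality in (2) gives $R_n(w)\ge-C\varepsilon_n$, and so $q\le C\rho$. The separating fraction is at most $D_n(w)+q$, which the second inequality bounds by $C\rho^\beta$. ∎

### 3.2 Searching a Neighborhood

**Lemma 5.** *Let $w_0$ be a vertex and let $d/n\le\rho\le r\le1$. A randomized procedure returns a vertex $v$ after $\tilde{\mathcal O}(n+r^b\rho^{-p})$ operations and tests. For each fixed $w\in\Sigma$ separated from $w_0$ by at most $rn$ hyperplanes, $\tilde E_n(v)\le\tilde E_n(w)+\rho$ with probability at least $0.7$.*

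The procedure builds part of an arrangement by random insertion (Clarkson and Shor, 1989; Mulmuley, 1991). It estimates the risk of each new vertex from that of an older neighbor. As in Matheny and Phillips (2021), finer scales use smaller samples.

#### *3.2.1 Random Prefixes*

Order the examples at random, and let $\tilde E_s$ be the perturbed risk on the first $s$ of them. The *sign vector* of $u\in\Sigma$ lists the signs of the numbers $u\cdot\tilde z_i$. There are $\mathcal O(n^p)$ different sign vectors.

Bernstein's inequality remains valid for sampling without replacement (Hoeffding, 1963). A union bound therefore gives an event of probability at least $0.9$ on which

$$\left|\frac{|A\cap\{1,\dots,s\}|}{s}-\frac{|A|}{n}\right|\le C\left(\sqrt{\frac{|A|L}{ns}}+\frac Ls\right) \tag{3}$$

for every $s\le n$ and every index set $A$ defined by a condition on the corresponding entries of two sign vectors.

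Suppose that none of $h_1,\dots,h_{i-1}$ separates $u$ from $u'$, and let $i\le s\le n$. Since a sign vector has at most $p$ zeros, (3) has three consequences:

- **(a)** The two sign vectors differ on a fraction at most $CL/i$ of all indices.
- **(b)** They differ on at most $CLs/i$ of the first $s$ indices.
- **(c)** The difference $\tilde E_s(u)-\tilde E_s(u')$ is within $CL/\sqrt{is}$ of $\tilde E_n(u)-\tilde E_n(u')$.

The first follows by applying (3) to the separating indices with prefix $i-1$, and is trivial for $i=1$. The other two follow from (a) and (3) with prefix $s$.

#### *3.2.2 The Procedure*

Let $N$ be the smallest power of two above $C_1L^2/\rho$, for a large constant $C_1$. If this exceeds $n$, take $N=n$. We insert $h_1,\dots,h_N$ in turn. Let $\mathcal A_i$ be the subdivision of Σ by the first $i$ hyperplanes. Define

$$\lambda_i(u)=\sum_{j\le i}\frac{\mathbf 1\{h_j\text{ separates }u\text{ from }w_0\}}{j},\qquad \Lambda=10r(1+\log N).$$

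We explore only the region $\lambda_i\le\Lambda$. This region shrinks as $i$ grows, and at most $i\Lambda$ of the inserted hyperplanes separate any of its points from $w_0$.

Step $i$ belongs to *phase* $j=\lceil\log_2i\rceil$. It uses a prefix of length

$$s_j=\min(n,\ N^2/2^j)\ \ge N.$$

A vertex created in phase $j$ stores its first $s_j$ signs and an estimate $\hat E$ of its risk. To *file* an edge is to put it in bucket $i$, where $h_i$ is the first hyperplane that separates its ends. If there is no such $i\le N$, the edge goes into a final bucket that is never processed.

Initially we accept the corners of Σ, with their full sign vectors and exact risks, and file the edges of Σ. Step $i$, in phase $j$, proceeds as follows.

1. Remove each edge $uu'$ from bucket $i$, and let $v$ be its intersection with $h_i$. Obtain the first $s_j$ signs of $v$ from those of $u$ by recomputing the entries where $u$ and $u'$ differ. Call $u$ the *parent* of $v$, and set
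$$\hat E(v)=\hat E(u)+\tilde E_{s_j}(v)-\tilde E_{s_j}(u).$$
2. If $\lambda_i(v)\le\Lambda$, accept $v$ and file $uv$ and $vu'$. Otherwise discard the edge.
3. Each vertex accepted in this step lies on $p-1$ lines of the arrangement inside $h_i$. Sort these vertices along each such line. File the segment between two consecutive ones when none of $h_1,\dots,h_i$ separates them.

After step $N$, we return the accepted vertex with the smallest $\hat E$.

Each sign costs $\mathcal O(1)$ tests. So does each comparison in the sort. Indeed, the order of two vertices on a line is given by the determinant of their $d$ defining constraints, together with the signs that make their cofactor vectors nonnegative.

Sign vectors are stored as complete binary trees that are never overwritten. A dictionary ensures that equal subtrees at the same position are a single object. Each node also stores the contribution of its leaves to λ. Changing one entry, truncating to a dyadic prefix, and evaluating $\lambda_i$ then take polylogarithmic time.

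Skipping shared subtrees lists the differences between two vectors in order, in polylogarithmic time per difference. Filing an edge requires at most $2p+1$ differences, since at most $2p$ of them involve a zero.

#### *3.2.3 Accuracy*

Every edge in a bucket after step $i$ is an edge of $\mathcal A_i$, by construction. We claim that every vertex of $\mathcal A_i$ with $\lambda_i\le\Lambda$ has been accepted, and that every edge with $\lambda_i\le\Lambda$ on its relative interior is in a bucket.

This follows by induction. Note that $\lambda_{i-1}\le\lambda_i$, and that $\lambda_i$ cannot increase when we pass from a face of $\mathcal A_i$ to its boundary.

- A qualifying vertex off $h_i$ already qualified at step $i-1$.
- A qualifying vertex on $h_i$ is interior to an edge of $\mathcal A_{i-1}$ with $\lambda_{i-1}\le\Lambda$. That edge is in bucket $i$.
- A qualifying edge not contained in $h_i$ is either an earlier qualifying edge or one of the two parts filed when such an edge is cut.
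- A qualifying edge inside $h_i$ has both ends accepted in step $i$, and they are consecutive on their line.

We now bound the error of $\hat E$. Let $v$ be created in step $i$. For each earlier hyperplane, the sign at the parent of $v$ is either the sign at $v$ or zero. This relation is transitive.

Follow the parents of an accepted vertex back to a corner, and group the links by phase. The links of phase $j$ telescope to a single difference $\tilde E_{s_j}(v')-\tilde E_{s_j}(v'')$. By transitivity, no hyperplane inserted before phase $j$ separates $v'$ from $v''$. The error of this difference is zero when $s_j=n$. Otherwise, by (c), it is at most $CL/\sqrt{2^js_j}=CL/N$. Summing over the phases gives

$$|\hat E(v)-\tilde E_n(v)|\le CL^2/N. \tag{4}$$

For the point $w$ of the lemma, $\mathbb E[\lambda_N(w)]\le r(1+\log N)$. Hence $\lambda_N(w)\le\Lambda$ with probability at least $0.9$. Any vertex of the smallest closed face of $\mathcal A_N$ containing $w$ is then accepted. By (a), its risk is at most $\tilde E_n(w)+CL/N$.

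Together with (4), this gives accuracy ρ when $N\ge C_1L^2/\rho$. When $N=n$, the estimates are exact. That vertex then differs from $w$ in at most $p$ signs, which gives accuracy $p/n\le\rho$.

#### *3.2.4 Running Time*

We use the following bound of Clarkson and Shor (1989). Given $i$ closed halfspaces in general position in $\mathbb R^p$, at most $Ci^a(k+1)^b$ vertices of their arrangement lie outside at most $k$ of the halfspaces.

Orient the hyperplanes toward $w_0$. The facets of Σ and the at most $p$ hyperplanes through $w_0$ only affect the constant. Thus $\mathcal A_i$ has at most $Ci^a(1+i\Lambda)^b$ vertices separated from $w_0$ by at most $i\Lambda$ inserted hyperplanes.

This set of vertices depends only on the unordered set $\{h_1,\dots,h_i\}$. Given that set, each of them lies on $h_i$ with probability at most $p/i$. The number $V_i$ of vertices accepted in step $i$ therefore satisfies

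$$\mathbb E[V_i]\le C\,i^{a-1}(1+i\Lambda)^b.$$

By (b), processing an edge in step $i$ costs $\tilde{\mathcal O}(\kappa_i)$, where $\kappa_i=\min(n/i,\,N^2/i^2)\ge1$. Step $i$ files $\mathcal O(V_i)$ edges. Each is processed at most once, at a later step, and $\kappa_i$ is decreasing. On the event (3), the total time is thus $\tilde{\mathcal O}(n+\sum_iV_i\kappa_i)$.

We have $i^{a-1}\kappa_i\le n/i$ when $a=1$, and $i^{a-1}\kappa_i\le N^a/i$ when $a\ge2$. Since $p\ge2$, we also have $i^{p-1}\kappa_i\le N^p/i$. Hence

$$\mathbb E\Big[\sum_{i\le N}V_i\kappa_i\Big]\le CL\,\big(n+N^a+\Lambda^bN^p\big)=\tilde{\mathcal O}\big(n+r^b\rho^{-p}\big),$$

where the last step uses $r\ge\rho$. We stop the procedure and return $w_0$ if it exceeds ten times the resulting time bound. By Markov's inequality, this adds at most $0.1$ to the failure probability. This proves Lemma 5. ∎

### 3.3 The Learning Algorithm

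In each orthant, start with a corner as the center. For $\rho=\frac12,\frac14,\dots$, set

$$r=\min\big\{1,\ (T\rho^p)^{1/b}\big\},$$

and continue while $d/n\le\rho\le r$. At each stage, run the procedure of Lemma 5 independently $\mathcal O(L)$ times. The new center is the vertex with the smallest $\tilde E_n$ among the results and the old center. Finally, return the center with the smallest $\tilde E_n$ over all orthants. The total time is $\tilde{\mathcal O}(T)$.

Consider the orthant of $w^*$, and let $\rho_0=C_2(\varepsilon_n+T^{-1/\gamma_+})$ with $C_2$ large. Suppose that a stage with $\rho\ge\rho_0$ starts from a center whose risk is at most $\tilde E_n(w^*)+2\rho$. This holds for the first stage.

By Lemma 4, a fraction at most $C\rho^\beta$ of the hyperplanes separates this center from $w^*$. This fraction is at most $r$, because

$$(T\rho^p)^{1/b}=\rho^\beta\,(T\rho^{\gamma_+})^{1/b}\ge C_2^{1/b}\rho^\beta.$$

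The stage is therefore executed, and it reaches risk $\tilde E_n(w^*)+\rho$ except with probability $n^{-2}$.

By induction, the final vertex satisfies $E_n(v)\le\tilde E_n(v)\le E_n(w^*)+2\rho_0$, except with probability $\mathcal O(1/n)$. Then (2) gives $R(v)\le C\rho_0$.

This holds for all small η. Up to scaling, $v=\sum_l\eta^{k_l}u_l$ with boundedly many increasing exponents $k_l$. The vectors $u_l$ depend on at most $p$ examples. The learner reads these examples and returns the limiting classifier as $\eta\to0$. It obeys the same bound by dominated convergence.

To obtain an ordinary vector, scan the numbers $u_l\cdot z_i$. Choose ζ so small that, for each $i$, the first nonzero term of $\sum_l\zeta^lu_l\cdot z_i$ dominates the others. The vector $\sum_l\zeta^lu_l$ has the same empirical risk as the limit, and (2) applies again. This proves Theorem 1. ∎

## 4 Hard Distributions

The term $n^{-\alpha}$ in Theorem 2 is the usual two-point bound, and holds for all algorithms. Let $e_1,\dots,e_d$ be the unit vectors. With probability $\delta^\beta$, take $x=e_1$ with $P(y=1\mid x)=\frac12\pm\frac14\delta^{1-\beta}$. Otherwise take $(e_2,+1)$.

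Both distributions satisfy (1) with $c=3$. Their Kullback–Leibler divergence is at most $C\delta^{1/\alpha}$, and missing the correct sign at $e_1$ costs at least $\delta/2$. Taking $\delta=n^{-\alpha}/C$ proves the bound.

The rest of this section concerns computing time. We assume $d\ge4$ and write $m=\lfloor d/2\rfloor$.

### 4.1 Distributions on a Curve

We use the curve $\phi(t)=(1,t,\dots,t^{d-2},t^d)$, introduced by Erickson (1999) for convex hull lower bounds. It satisfies

$$\det\big(\phi(t_1),\dots,\phi(t_d)\big)=\Big(\sum_it_i\Big)\prod_{i<j}(t_j-t_i). \tag{5}$$

The functions $w\cdot\phi(t)$ are the polynomials of degree at most $d$ with no term in $t^{d-1}$. When such a polynomial is nonzero and has $d$ distinct roots, the roots sum to zero.

A *comb* with integer parameter $k\ge1$ is a finite set of weighted, labelled real numbers, arranged in consecutive *blocks*.

- Each block starts with a *wall*, a point with label $-1$ and weight $k$.
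- It continues with at most $2k$ disjoint *pairs*. A pair consists of two consecutive points $t^-<t^+$ with opposite labels and unit weights. It is *rising* if $t^+$ has label $+1$, and *falling* otherwise.

Let $W$ be the total weight. The comb defines a distribution that draws a point in proportion to its weight and returns $\phi(t)$ with its label. The pairs reward well placed roots, a familiar device in hardness proofs. The walls will enforce the variance condition.

A *solution* is a set of $d$ pairs with three properties:

1. From left to right they alternate, starting with a rising pair.
2. Each falling pair is in the block of its predecessor. For odd $d$, the last pair is in the last block.
3. $\sum t^-<0<\sum t^+$.

**Lemma 6.** *Suppose that a comb has exactly one solution and that $k\le2W^{1-\beta}$. Then (1) holds with $c=22d$. Every $w$ with $R(w)<1/W$ classifies both points of each solution pair correctly, and does so for no other pair.*

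*Proof.* Let $Q$ be the number of pairs. Suppose that $w$ classifies $q$ pairs entirely correctly and misclassifies $s$ walls. Each of these $q$ pairs encloses a root, so $q\le d$, and

$$W\,E(w)\ge Q-q+ks.$$

Property 3 lets us choose one root inside each solution pair so that the roots sum to zero. Take the polynomial with these roots that is negative at the first wall. By properties 1 and 2, it is correct on these pairs and on all walls. It makes one error on every other pair. It is therefore an optimal classifier $w^*$, and

$$W\,R(w)\ge d-q+ks.$$

If $R(w)<1/W$, then $q=d$ and $s=0$. The $d$ enclosed roots are then simple and sum to zero, and the polynomial is negative at every wall. Thus the $d$ pairs form a solution. By uniqueness, $w$ and $w^*$ agree on the comb, and $D(w)=0$.

Now suppose that $R(w)\ge1/W$. If the polynomial of $w$ is not negative on all points of a block, then either the wall is misclassified or the block's range contains a root. This concerns at most $s+d$ blocks for $w$, and at most $d$ blocks for $w^*$. Each block weighs at most $5k$. Hence

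$$D(w)\le\frac{5k(s+2d)}W\le5R(w)+20d\,W^{-\beta}\le22d\,R(w)^\beta.\qquad∎$$

### 4.2 Sidedness Learners

We build many combs that have different solutions, each differing from a common comb in the sign of a single determinant. Moving $d$ points so as to change only one determinant is the adversary technique of Erickson and Seidel (1995) and Erickson (1999).

For $V\ge1$, set $k=\lfloor2V^{1-\beta}\rfloor$ and $B=2\lceil d^2V^\beta\rceil$. Associate with each integer *site* τ the point

$$t(\tau)=(d+1)\tau+\frac1{2d}.$$

A wall at site τ is the point $t(\tau)$. A pair at site τ consists of $t(\tau)$ and $t(\tau)+1$. For $-B\le j\le B$, block $j$ has its wall at $4kj-2k$, rising pairs at $4kj-u$, and falling pairs at $4kj+u$, for $u=1,\dots,k$. The total weight satisfies $V\le W\le CV$.

For any $d$ pairs, $\sum t^-=(d+1)\sum\tau+\frac12$ and $\sum t^+=\sum t^-+d$. Both sums are positive when $\sum\tau\ge0$, and both are negative otherwise. So this base comb has no solution.

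A *candidate* is a set of $d$ pairs with properties 1 and 2 whose sites sum to zero. To count candidates, choose $m-1$ distinct block numbers in $[1,B/(2m)]$. Choose an $m$-th so that the total is $0$ for even $d$ and $-B/2$ for odd $d$. This last number lies in $[-B,-1]$. There are at least $B^{m-1}/C$ such choices.

Take one rising and one falling pair in each chosen block, with offsets $u_i$ and $u_i'$. For odd $d$, add a rising pair with offset $u_0$ in block $B$. The sites sum to zero when $\sum_i(u'_i-u_i)$ equals $0$ for even $d$, or $u_0$ for odd $d$. This linear equation has a solution in $\{1,\dots,k\}^d$ for every $k\ge2$, and the number of solutions has order $k^{d-1}$ as $k$ grows. The number of candidates is thus at least

$$B^{m-1}k^{d-1}/C\ \ge\ V^{\beta(m-1)+(1-\beta)(d-1)}/C\ =\ V^{\gamma_-}/C. \tag{6}$$

For a candidate $A$, move the left points of its $d$ pairs to the left by $1/(2d-1)$. The order of the points does not change.

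Any $d$ points of $\mathbb Z+\frac1{2d}$ have their sum in $\mathbb Z+\frac12$. If they are distinct and are not exactly the moved points, their sum changes by at most $(d-1)/(2d-1)<\frac12$, and keeps its sign. The sum of the moved points changes from $\frac12$ to a negative number. Hence $A$ is the unique solution of the modified comb, and Lemma 6 applies.

To control minors of every order, choose $d$ unused points $\theta_j\in\mathbb Z+\frac1{2d}$. By (5), there is an invertible linear map that sends each $\phi(\theta_j)$ to $e_j$. Apply it to all inputs, and call the resulting distribution $P_A$. This only reparametrizes the family $\mathcal F$.

Up to a fixed sign, each minor is the determinant of some inputs and some unit vectors. By (5), each test therefore has the same answer under $P_A$ as under the base comb, unless its rows are exactly the $d$ moved points.

The identities of the sampled points and their labels have the same law for all $A$. Fix them, fix the learner's random choices, and run the learner on the base comb. Each test affects at most one candidate, so the run under $P_A$ is identical for all but at most $T$ candidates.

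For the remaining candidates, each of the $d$ examples read at the end is either moved or unmoved. This leaves at most $2^d$ possible outputs. Each output agrees with an ordinary polynomial on the finite set of all moved and unmoved points. If its excess risk under $P_A$ is below $1/W$, the $d$ roots of this polynomial lie inside the widened pairs of $A$. All widened pairs are disjoint, so this happens for at most one $A$.

The learner thus succeeds on at most $T+2^d$ candidates. Since $\gamma_-\ge1$, (6) lets us choose $V=CT^{1/\gamma_-}$ so that there are at least twice that many. Averaging over $A$ gives

$$\mathcal E\ge\frac1{2W}\ge\frac{T^{-1/\gamma_-}}C$$

for some $P_A$, however many examples are drawn. This proves Theorem 2. ∎

### 4.3 Arbitrary Algorithms

Consider positive integers $q_1,\dots,q_M$ and a target $q_0$. We first reduce to instances with a unique solution.

The isolation lemma (Mulmuley et al., 1987) states that independent uniform weights in $\{1,\dots,2M\}$ give any nonempty family of subsets a unique lightest member with probability at least $1/2$. Append these weights to the items as separate digits, and try each possible total weight. It then suffices to find a solution whenever exactly one exists.

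Put $V=2^{M/\gamma_-}$. Let $B$ and $k$ be the least powers of two with $B\ge V^\beta$ and $k\ge V^{1-\beta}$. Since $B^{m-1}k^d\ge2^M$, we can split the items into groups $G_1,\dots,G_{m-1}$ of at most $\log_2B$ items and groups $U_1,\dots,U_d$ of at most $\log_2k$ items. Let $S_i$ be the set of subset sums of $U_i$. Define

$$Z=1+\sum_{i=0}^Mq_i,\qquad H=2dZ,\qquad K=m^2B+1,\qquad \tau_{j,\iota}=H\big(K(m+1)^j+\iota\big).$$

The blocks are indexed by couples $(j,\iota)$.

- For $j<m$, the index $\iota=0,1,\dots$ enumerates the subsets of $G_j$, and $g_{j,\iota}$ is the corresponding sum.
- For $j=m$, the index ι ranges over $0,\dots,mB$, and $g_{m,\iota}=0$.
- For odd $d$, there is a last block $(m+1,0)$, with $g_{m+1,0}=0$ and no falling pairs.

Block $(j,\iota)$ has its wall at $\tau_{j,\iota}-1$. Its rising pairs are centered at the points of $\tau_{j,\iota}+g_{j,\iota}+S_{2j-1}$. Its falling pairs are centered at the points of $\tau_{j,\iota}+Z+S_{2j}$. Each pair has width $1/d$. Finally, translate all points by $-\tau_0/d$, where

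$$\tau_0=2H\Big(K\sum_{j=1}^m(m+1)^j+mB\Big)+mZ+q_0,$$

with $\tau_{m+1,0}$ added when $d$ is odd.

Property 3 now says that the untranslated centers sum to $\tau_0$. Consider $d$ pairs with properties 1 and 2. Their offsets within the blocks sum to less than $H$. Comparing modulo $H$ shows that the selected items must sum to $q_0$.

The indices ι of the $m$ blocks that contain the falling pairs sum to less than $K$. Comparing the remaining digits in base $m+1$ shows that each $j\le m$ must occur once, and that these indices must sum to $mB$. This last equation determines one admissible block with $j=m$.

A solution of the comb therefore certifies a solution of Subset Sum. If Subset Sum has exactly one solution, so does the comb.

The comb has weight $V\le W\le CV$, and $k\le2W^{1-\beta}$. It can be built in time $V$ times a polynomial. After a common scaling, its inputs are integers of polynomial length.

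Run the learner with $\varepsilon=1/(3W)$, and stop it if it exceeds its time bound. If the solution is unique, Lemma 6 and Markov's inequality show that, with probability at least $2/3$, the correctly classified pairs form that solution. One scan finds and checks them. The total time is $V^g=2^{gM/\gamma_-}$ times a polynomial. This proves Theorem 3. ∎

### 4.4 Comparison of Algorithms

Table 1 lists the exponents. The first row traverses the whole arrangement of about $\varepsilon^{-1/\alpha}$ examples (Edelsbrunner et al., 1986). The second follows the recipe of Bottou and Bousquet: it applies the optimizer of Matheny and Phillips (2021) with accuracy $\rho\sim\varepsilon$.

**Table 1**: Exponent of $1/\varepsilon$ in the time to reach excess error ε, ignoring logarithms.

| Algorithm | General exponent | $d=4,\ \alpha=1$ | $d=6,\ \alpha=\frac23$ | $d=10,\ \alpha=1$ |
|---|---|---|---|---|
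| Exact minimization | $(d-1)/\alpha$ | 3 | 7.5 | 9 |
| Minimization to accuracy $\rho\sim\varepsilon$ | $d-1$ | 3 | 5 | 9 |
| Theorem 1 | $\gamma_+$ | 1 | 3.5 | 4 |
| Lower bound for sidedness learners | $\gamma_-$ | 1 | 3.5 | 4 |

For sidedness learners and $c\ge22d$, we draw three conclusions.

- *The computing time depends on the estimation rate.* The stochastic gradient entries of Bottou and Bousquet do not involve α. Here the optimal exponent for even $d$ decreases strictly with α, even with unlimited free examples.
- *The fastest estimation rate is computationally far from the separable case.* Both require about $1/\varepsilon$ examples. For even $d$, the first requires time $\varepsilon^{1-d/2}$, while the second requires time about $1/\varepsilon$.
- *Learning in the time needed to read the examples is exceptional.* Time $\tilde{\mathcal O}(\varepsilon^{-1/\alpha})$ is achievable for $d=3$, and for $d=4$ with $\alpha=1$. It is impossible in every other case with $d\ge4$, except perhaps for $d=5$ with $\alpha=1$.

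## 5 Conclusion

For linear classifiers, the variance condition reduces the computing time as well as the number of examples. We have determined this reduction for sidedness learners with an even number $d\ge4$ of parameters.

Several questions remain open. For odd $d\ge5$, our exponents differ by β, and the same parity obstacle appears in Erickson's bounds for convex hulls. Algorithms that read coordinates can attack our combs by meeting in the middle, so an exact exponent for unrestricted algorithms would need another construction. Finally, our lower bounds require a linear classifier as output and measure its error against the best linear classifier. They do not cover learners with other outputs, distributions with zero approximation error, or the weaker goal of reaching a constant multiple of the approximation error.
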